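# Finite-Sample Simultaneous Bands for Heavy-Tailed Functional Regression: Gaussian Errors Are the Worst Elliptical Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Kac-Rice bands for functional data are calibrated under Gaussian assumptions and justified for other errors by a limit theorem. We prove that elliptical errors need no limit theorem. For every sample size $n\ge5$ and every critical value $u\ge 2\sqrt{(n-1)/(n-4)}$, the Kac-Rice formula for studentized Gaussian curves bounds the non-coverage probability under all Gaussian scale mixtures, without moment conditions. The bound is attained. We add a comparison with the Gaussian supremum that holds on every domain, and a Kac-Rice inequality with a universal constant for all symmetric errors. For concurrent functional linear regression, these results give fair simultaneous confidence and prediction bands with finite-sample coverage conditional on the covariates.

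**Keywords:** functional data analysis, simultaneous inference, Kac-Rice formula, elliptical processes, self-normalization

## 1 Introduction

Simultaneous bands based on the Kac-Rice formula need no resampling, and they depend on the correlation structure only through a roughness function. They can also distribute the false positive rate fairly over the domain (Liebl and Reimherr, 2023). Creutzinger et al. (2026) develop such bands for concurrent functional linear regression, aiming at conditional coverage under heavy-tailed errors. Their guarantees are asymptotic, and they treat small samples by a heuristic Student's t correction. This leaves open whether a Kac-Rice band holds its level at the sample size actually observed.

We answer this question for elliptical errors, that is, Gaussian processes multiplied by random scales. This class contains the Student's t type processes of Creutzinger et al. (2026). Our main result (Theorem 1) shows that, above a level close to 2, the Kac-Rice bound for the studentized mean is largest when the errors are Gaussian. The scales may be dependent, differently distributed and without moments. On intervals of integrated roughness at most $\pi$, the bound is the exact worst-case probability. The proof reduces a crossing rate to an extremal problem for sums of Bernoulli variables.

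Two further results remove the main restrictions at a bounded cost. Theorem 2 covers every domain, including images and rough curves, with no condition linking the sample size to the complexity of the domain. Theorem 3 covers all independent symmetric errors. Combined with finite-sample upper bounds for the roughness, Theorems 1 and 3 give fully data-driven bands (Theorem 4 and Corollary 5).

The scalar versions of these questions are classical. Efron (1969), Eaton (1974) and Pinelis (1994) study Student's statistic under symmetry. The work closest to ours is Bakirov and Székely (2006), who prove that the t test is conservative for Gaussian scale mixtures at levels up to 8.3%. We use their theorem at one endpoint of the domain, and like them we diagonalize the rejection region. Their result bounds the Gaussian measure of this region, whereas simultaneous inference also requires its Gaussian surface area. The reduction of regression to a one-sample problem by grouping is due to Ibragimov and Müller (2010).

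For curves, the crossing formula under Gaussian errors is due to Worsley (1994). Telschow and Schwartzman (2022) build bands from it and justify them asymptotically. Bastian (2026) obtains uniformly asymptotically valid fair bands for rough curves with slightly more than two moments. Finite-sample regions under symmetry are available through resampling (Arlot et al., 2010). To our knowledge, no finite-sample guarantee was known for Kac-Rice bands studentized with non-Gaussian curves.

Section 2 states the results and the algorithm. Section 3 evaluates the formulas, and Section 4 concludes. All proofs are in Appendix A.

## 2 Finite-Sample Bands for Concurrent Regression

Consider the model
$$Y_i(t)=X_i^{\mathsf T}(t)\beta(t)+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,N,$$
with $\beta(t)\in\mathbb R^K$ and target $\theta(t)=x_{\mathsf{new}}^{\mathsf T}(t)\beta(t)$. All probabilities are conditional on the covariates.

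Split the sample into $n$ groups $G_1,\dots,G_n$. In each group, form an estimator $\hat\theta_g(t)=\sum_{i\in G_g}\ell_i(t)Y_i(t)$ whose weights satisfy $\sum_{i\in G_g}\ell_i(t)X_i(t)=x_{\mathsf{new}}(t)$, for instance by least squares. For a mean function, take $n=N$ and $\hat\theta_i=Y_i$. Let $\bar\theta(t)$ and $\hat s(t)$ be the sample mean and sample standard deviation of $\hat\theta_1(t),\dots,\hat\theta_n(t)$,, and let $\xi_g=\hat\theta_g-\theta$. The studentized and self-normalized processes are
$$T(t)=\frac{\sqrt n\,(\bar\theta(t)-\theta(t))}{\hat s(t)},\qquad S(t)=\frac{\sum_g\xi_g(t)}{\big(\sum_g\xi_g(t)^2\big)^{1/2}},$$
with $0/0=0$. For $u>0$,
$$T(t)>u\iff S(t)>c,\qquad c^2=\frac{nu^2}{n-1+u^2}.\tag{1}$$
The levels $u$ and $c$ are always linked in this way. For $n\ge5$, the condition $c\ge2$ is equivalent to $u\ge u_{\min}=2\sqrt{(n-1)/(n-4)}$.

### 2.1 Elliptical Errors

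We call $\xi_1,\dots,\xi_n$ *elliptical* if
$$\xi_i(t)=s_i\,\sigma(t)\,Z_i(t).\tag{2}$$
Here the $Z_i$ are independent copies of a centered unit-variance Gaussian process $Z$, and $\sigma>0$ is deterministic. The vector $(s_1,\dots,s_n)$ has positive entries, is independent of the $Z_i$, and is otherwise arbitrary. For $Z$ with $C^1$ paths, the roughness function is $\tau(t)=\operatorname{Var}(Z'(t))^{1/2}$.

Writing $F_{\mathbf t}(\cdot\,;\nu)$ for Student's distribution function, define
$$\mathcal K_n(u,L)=F_{\mathbf t}(-u;n-1)+\frac{L}{2\pi}\Big(1+\frac{u^2}{n-1}\Big)^{-(n-2)/2}.\tag{3}$$

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$, $n\ge5$, be elliptical, and let $Z$ have $C^1$ paths. Let $I\subset[0,1]$ be a closed interval and $L=\int_I\tau(t)\,dt$.*

*(a) For every $u\ge u_{\min}$,*
$$\mathbb P\Big(\sup_{t\in I}T(t)>u\Big)\le\mathcal K_n(u,L).$$

*(b) If $L\le\pi$, equality holds when $s_1=\dots=s_n$ and $Z(t)=A\cos\omega(t)+B\sin\omega(t)$, where $\omega'=\tau$ and $A,B$ are independent standard normal variables.*

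*(c) For every $c\in(0,2)$ and all large $n$, there are scales under which the process in (b) with $L=2\pi$ has a larger value of $\mathbb P(\sup_I S>c)$ than under equal scales.*

By (a) and (b), formula (3) is the exact maximum, for $L\le\pi$, over all scale distributions and all correlation functions with the given roughness. By (c), Gaussian errors cease to be the worst case below $c=2$.

For data on a grid, (a) holds with $L=\sum_j\arccos\rho_j$, where the $\rho_j$ are the correlations of $Z$ at neighboring grid points. To see this, join these values by great-circle arcs in $L^2$.

### 2.2 Arbitrary Domains

The next result transfers any bound for the Gaussian supremum to finite samples. Denote the expected shortfall of this supremum by
$$\mathrm{ES}_\alpha=\min_{v\in\mathbb R}\big\{v+\alpha^{-1}\,\mathbb E(\textstyle\sup_tZ(t)-v)_+\big\}.$$

**Theorem 2.** *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be elliptical on a compact metric space, and let $Z$ have continuous paths. Let $c>\sqrt{3/2}$ and $c_*=\sqrt{c^2-3/2}$. Then*
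$$\mathbb P\Big(\sup_tS(t)>c\Big)\le\inf_{v<c_*}\frac{\mathbb E(\sup_tZ(t)-v)_+}{c_*-v}.$$
*In particular, this probability is at most $\alpha$ whenever $c^2\ge \mathrm{ES}_\alpha^2+3/2$.*

For $\alpha<1/2$, Gaussian isoperimetry shows that $\mathrm{ES}_\alpha$ exceeds the $(1-\alpha)$-quantile of $\sup Z$ by at most $1/\Phi^{-1}(1-\alpha)$. On the self-normalized scale, finite-sample validity therefore costs an additive amount that is bounded over all domains and sample sizes.

The proof rests on a comparison in increasing convex order (Lemma 9). Its version for expected suprema is essentially due to Gordon (1985). We combine his interpolation with a martingale representation, in the manner of Maurey's proof of Gaussian concentration (Pisier, 1986).

Symmetry alone does not suffice for Theorem 2. Take independent random signs $\epsilon_i$ and $\xi_i(t)=\epsilon_it_i$ for $t\in\{-1,1\}^n$. Then $\sup S=\sqrt n$, while the Gaussian process with the covariance of $S$ has supremum $\sqrt{2n/\pi}+O_P(1)$.

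### 2.3 Symmetric Errors

On an interval, symmetry is enough. Given the curves up to sign, $S$ is a weighted sum of random signs, and the Gaussian Kac-Rice bound holds up to a constant.

**Theorem 3.** *Let $\gamma:I\to\mathbb R^n$ be a $C^1$ curve of unit vectors with length $L$, and let $\epsilon$ be uniform on $\{-1,1\}^n$. For every $c\ge2$,*
$$\mathbb P\Big(\sup_{t\in I}\langle\epsilon,\gamma(t)\rangle\ge c\Big)\le 8.5\Big(\Phi(-c)+\frac L{2\pi}e^{-c^2/2}\Big).$$

We write $\mathcal K_n^{\mathsf{sym}}(u,L)$ for the right-hand side, with $c$ given by (1). The constant cannot be lowered below 2.7, as $n=4$, $c=2$ and constant equal weights show. Bounds of this order with unspecified constants appear, for empirical processes, in Talagrand (1994).

### 2.4 Simultaneous Confidence and Prediction Bands

We distinguish two cases, stated precisely in Section A.1.

- In the *elliptical case*, the errors are elliptical and the weights $\ell_i$ do not depend on $t$.
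- In the *symmetric case*, the errors are independent and symmetric, and the weights may depend on $t$.

#### 2.4.1 Bounding the roughness

In each case we replace $L$ by an upper confidence bound $\bar L(I,\delta)$ with error probability $\delta\in(0,1)$.

In the elliptical case, let $J=\lfloor n/4\rfloor$ and $D_j=\hat\theta_{2j}-\hat\theta_{2j-1}$. The ratios $D_j'/D_j$ are Cauchy distributed with scale $\tau$, whatever the $s_i$ are. We estimate this scale by a geometric mean, as in Li et al. (2007):
$$\hat\tau(t)=\prod_{j=1}^J\bigg|\frac{D_{2j}'(t)}{2D_{2j}(t)}-\frac{D_{2j-1}'(t)}{2D_{2j-1}(t)}\bigg|^{1/J}.$$
Set
$$\bar L(I,\delta)=\Lambda\int_I\hat\tau(t)\,dt,\qquad \Lambda=\min_{0<\vartheta<1}\big(\delta^{1/J}\cos(\pi\vartheta/2)\big)^{-1/\vartheta}.\tag{4}$$

In the symmetric case, let $e(t)=(\hat\theta_g(t)-\bar\theta(t))_{g\le n}$, and let $\hat L$ be the length of the curve $e/\|e\|$ over $I$. Let $y>1$ solve $y\exp(1-y)=\delta$, and set
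$$\bar L(I,\delta)=\frac{\hat L}{1-2y/n}.\tag{5}$$
If $2y\ge n$, or if $e$ vanishes somewhere on $I$, set $\bar L(I,\delta)=\infty$.

#### 2.4.2 Confidence bands

> **Algorithm 1: Finite-sample fair critical values (two-sided)**
>
> **Input:** A level $\alpha$ and points $0=t_0<\dots<t_M=1$. In the elliptical case, use $\mathcal K=\mathcal K_n$ and (4). In the symmetric case, use $\mathcal K=\mathcal K_n^{\mathsf{sym}}$ and (5).
>
> **For** $m=1,\dots,M$: put $I_m=[t_{m-1},t_m]$, $\alpha_m=\alpha(t_m-t_{m-1})$, $\delta_m=\alpha_m/\sqrt n$, and
> $$u_m=\inf\big\{u\ge u_{\min}:\ 2\mathcal K\big(u,\bar L(I_m,\delta_m)\big)\le\alpha_m-\delta_m\big\}.$$
> **Return** $(u_1,\dots,u_M)$.

On $I_m$, the band is
$$\mathrm{SCB}(t)=\big[\bar\theta(t)\pm u_m\hat s(t)/\sqrt n\big].$$
It is the whole real line if $u_m=\infty$. At a shared endpoint we use the wider interval.

**Theorem 4.** *In both cases, for every $n\ge5$ and every $m$,*
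$$\mathbb P\big(\exists\,t\in I_m:\ \theta(t)\notin\mathrm{SCB}(t)\big)\le\alpha_m.$$
*Hence the simultaneous coverage is at least $1-\alpha$. In the elliptical case with fixed $Z$, we have $u_m\to\max(2,u_m^\star)$ in probability as $n\to\infty$, where $u_m^\star$ is the positive solution of*
$$\Phi(-u)+\frac{e^{-u^2/2}}{2\pi}\int_{I_m}\tau(t)\,dt=\frac{\alpha_m}2.$$

The values $u_m^\star$ solve the Gaussian fair Kac-Rice equations of Creutzinger et al. (2026). Whenever they are at least 2, the finite-sample guarantee thus leaves the limiting critical values unchanged.

#### 2.4.3 Prediction bands

Conformal bands (Diquigiovanni et al., 2022) guarantee coverage on average over the covariates. A finite-sample band for $\beta$ makes this guarantee conditional, by the nuisance-parameter argument of Berger and Boos (1994).

Fix $\delta\in(0,\min_m\alpha_m)$. Apply Theorem 4 to each coefficient, with $M=1$ and level $\delta/K$, to obtain bands $[\bar\beta_k\pm h_k]$. Put $\Delta_x(t)=\sum_k|x_k(t)|h_k(t)$, and let $\hat\sigma$ be any positive continuous function computed from the same sample.

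For a calibration sample $(Y_j^\circ,X_j^\circ)$, $j\le N^\circ$, from the model, let $r_m$ be the $k_m$-th largest of the scores
$$\sup_{t\in I_m}\frac{|Y_j^\circ(t)-X_j^{\circ\mathsf T}(t)\bar\beta(t)|+\Delta_{X_j^\circ}(t)}{\hat\sigma(t)}.$$
Here $k_m=\lfloor(\alpha_m-\delta)(N^\circ+1)\rfloor$, and $r_m=\infty$ if $k_m=0$. On $I_m$, define
$$\mathrm{SPB}(t)=\big[x_{\mathsf{new}}^{\mathsf T}(t)\bar\beta(t)\pm\big(r_m\hat\sigma(t)+\Delta_{x_{\mathsf{new}}}(t)\big)\big].$$

**Corollary 5.** *Suppose Theorem 4 applies to each coefficient, and the calibration errors and $\varepsilon_{\mathsf{new}}$ are exchangeable given the first sample and all covariates. Then, conditionally on all covariates including $x_{\mathsf{new}}$,*
$$\mathbb P\big(\exists\,t\in I_m:\ Y_{\mathsf{new}}(t)\notin\mathrm{SPB}(t)\big)\le\alpha_m,\qquad m=1,\dots,M.$$

## 3 Numerical Illustration

For a mean function, the finite-sample correction of Creutzinger et al. (2026) is (3) with exponent $-(n-1)/2$ in place of $-(n-2)/2$. By Theorem 1(b), it can understate the exceedance probability even for Gaussian errors with known roughness. Table 1 shows the size of the gap.

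| $n$ | Gaussian limit | Exponent $-(n-1)/2$ | Exact worst case (3) |
|---|---|---|---|
| 10 | 0.0069 | 0.0296 | 0.0387 |
| 30 | 0.0069 | 0.0127 | 0.0141 |
| 100 | 0.0069 | 0.0084 | 0.0087 |

*Table 1: Three formulas for $\mathbb P(\sup T>3)$ with $L=\pi$.*

Protection against unknown roughness has a visible price in moderate samples. Take $n=100$, $\alpha=0.05$ and $M=1$. With known $L=\pi$, Theorem 1 gives the critical value 2.60. If $\pi$ is only the estimated length, Algorithm 1 gives about 2.99 in the elliptical case and 3.53 in the symmetric case.

## 4 Conclusion

Above the level $c=2$, the Kac-Rice formula for studentized Gaussian curves is a sharp finite-sample bound for all elliptical errors. On general domains, and for general symmetric errors on an interval, Gaussian calibration remains valid after an explicit correction.

Three limitations remain. Theorem 1 needs a common correlation function and a common variance profile, so general time-varying weights are covered only through the constant in Theorem 3. Grouping can lose efficiency when the groups are small or unbalanced. Finally, we have not determined whether the expected shortfall in Theorem 2 can be replaced by the quantile.

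## Appendix A. Proofs

Section A.1 lists the assumptions for Theorem 4. Section A.2 contains four lemmas, and Section A.3 proves the main results. We repeatedly use Chebyshev's association inequality: two functions of a real random variable are nonnegatively correlated if they are monotone in the same direction, and nonpositively correlated if they are monotone in opposite directions.

### A.1 Assumptions

1. **Design.** The groups and weights depend only on the covariates. The weights are $C^1$, satisfy $\sum_{i\in G_g}\ell_i(t)X_i(t)=x_{\mathsf{new}}(t)$, and are not all zero in any group.
2. **Elliptical case.** Given the covariates, $\varepsilon_1,\dots,\varepsilon_N$ have the form (2), where $\sigma$ and the paths of $Z$ are $C^1$. The weights do not depend on $t$.
3. **Symmetric case.** Given the covariates, the $\varepsilon_i$ are independent with $C^1$ paths, and each $\varepsilon_i$ has the same law as $-\varepsilon_i$.

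Theorem 4 requires Assumption 1 and either Assumption 2 or Assumption 3.

#### A.1.1 Discussion

Constant weights exist whenever the curve $x_{\mathsf{new}}$ lies in the linear span of the covariate curves of each group. This includes function-on-scalar regression with groups of full rank.

Under Assumption 2, the $\xi_g$ are again elliptical, with the same $Z$ and with scales $(\sum_{i\in G_g}\ell_i^2s_i^2)^{1/2}$. Under Assumption 3, they are independent and symmetric. Assumption 3 allows arbitrary heteroskedasticity.

### A.2 Lemmas

Write $x=c^2$. For fixed positive scales and $0<x<n$, the event $S(t)>c$ says that $(Z_1(t),\dots,Z_n(t))$ lies in the open convex cone
$$\mathcal C=\Big\{z\in\mathbb R^n:\ \sum_is_iz_i>c\Big(\sum_is_i^2z_i^2\Big)^{1/2}\Big\}.$$
Multiplying all $s_i$ by a common factor does not change $\mathcal C$. We choose this factor so that
$$p_i=\frac{xs_i^2}{1+xs_i^2}\in(0,1)\qquad\text{satisfy}\qquad\sum_ip_i=x.$$
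For a function $g$, let $\mathsf A[g(p)]=x^{-1}\sum_ip_i\,g(p_i)$. This is an average with respect to a probability distribution.

**Lemma 6 (Normal form).** *In suitable orthonormal coordinates $(z_0,\dots,z_{n-1})$,*
$$\mathcal C=\{z_0>r(z)\},\qquad r(z)=\Big(\sum_{j=1}^{n-1}\kappa_jz_j^2\Big)^{1/2},$$
*with all $\kappa_j>0$. With $w_j=\kappa_j/(1+\kappa_j)$,*
$$\prod_j(1-w_j)=\frac{\prod_i(1-p_i)}{\mathsf A[1-p]},\qquad \sum_jw_j=\frac{\mathsf A[(x-p)(1-p)]}{\mathsf A[1-p]},\qquad \sum_j\kappa_j=\mathsf A\Big[\frac{x-p}{1-p}\Big].$$
*In particular, $\sum_jw_j>x-1$.*

**Proof.** Let $d_i=xs_i^2=p_i/(1-p_i)$ and $Q=ss^{\mathsf T}-\operatorname{diag}(d_i)$. The sets $\pm\mathcal C$ are the two components of $\{z^{\mathsf T}Qz>0\}$. The determinant formula for a rank-one update gives
$$\det(\mu I-Q)=\frac1x\prod_i(\mu+d_i)\Big(x-\sum_i\frac{d_i}{\mu+d_i}\Big).$$
Since $x=\sum_id_i/(1+d_i)$, the last factor equals $(\mu-1)\sum_ip_i/(\mu+d_i)$. This sum is positive for $\mu\ge0$. Thus $Q$ has the simple eigenvalue 1 and $n-1$ negative eigenvalues $-\kappa_j$. This proves the normal form, together with the identity
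$$\prod_j(\mu+\kappa_j)=\frac1x\prod_i(\mu+d_i)\sum_i\frac{p_i}{\mu+d_i}.$$
Setting $\mu=1$ gives the first formula. The logarithmic derivative at $\mu=1$ gives
$$\sum_j(1-w_j)=n-x-\frac{\mathsf A[(1-p)^2]}{\mathsf A[1-p]},$$
which is the second. The third follows from $1-\sum_j\kappa_j=\operatorname{tr}Q=(1-x)\,\mathsf A[(1-p)^{-1}]$. ∎

**Lemma 7 (Crossing bound).** *Let the scales be fixed, let $Z$ have $C^1$ paths, and let $1\le x<n$. Let $W$ be a sum of independent Bernoulli variables with parameters $p_1,\dots,p_n$. Then, for $I=[a,b]$,*
$$\mathbb P\Big(\sup_IS>c\Big)\le\mathbb P\big(S(a)>c\big)+\frac L{2\pi}\bigg(\frac{\mathbb P(W=1)}{\operatorname{Var}W}\bigg)^{1/2}.$$

**Proof.** *Step 1: crossings.* An orthogonal change of coordinates preserves the law of $n$ independent copies of $Z$. We may therefore work with independent copies $\mathbf Z=(Z_0,\dots,Z_{n-1})$ and the Lipschitz function $V(t)=Z_0(t)-r(\mathbf Z(t))$.

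Let $\eta>0$. On the event $\{V(a)\le0,\ \sup_IV\ge\eta\}$,
$$1\le\frac1\eta\int_I\mathbb 1\{0<V(t)<\eta\}\,V'(t)_+\,dt.$$
Since $Z$ has constant variance, $\mathbf Z'(t)$ is independent of $\mathbf Z(t)$. Given $\mathbf Z(t)$, the variable $V'(t)$ is thus centered normal with variance $\tau(t)^2(1+\|\nabla r\|^2)$. Moreover, given the other coordinates, $Z_0(t)$ lies in $(r,r+\eta)$ with probability at most $\eta e^{-r^2/2}/\sqrt{2\pi}$. Taking expectations and letting $\eta\downarrow0$ yields
$$\mathbb P\Big(V(a)\le0<\sup_IV\Big)\le\frac{L}{2\pi}\Gamma,\qquad \Gamma=\mathbb E\Big[e^{-r(z)^2/2}\sqrt{1+\|\nabla r(z)\|^2}\Big],$$
where $z$ is standard normal.

*Step 2: the surface integral.* Substituting $z_j=y_j/\sqrt{1+\kappa_j}$ gives
$$\Gamma=\prod_j(1-w_j)^{1/2}\ \mathbb E\bigg[\bigg(\frac{\sum_j\kappa_jy_j^2}{\sum_jw_jy_j^2}\bigg)^{1/2}\bigg],$$
with $y$ standard normal. Put $\Sigma=\sum_kw_ky_k^2$ and $e_j=\mathbb E[y_j^2/\Sigma]$. By Jensen's inequality,
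$$\Gamma^2\le\prod_j(1-w_j)\sum_j\kappa_je_j.$$
Let $\Sigma^*$ be $\Sigma$ with $y_j$ and $y_k$ exchanged. Then
$$2(e_j-e_k)=\mathbb E\Big[(y_j^2-y_k^2)\Big(\frac1\Sigma-\frac1{\Sigma^*}\Big)\Big]=-\mathbb E\Big[\frac{(w_j-w_k)(y_j^2-y_k^2)^2}{\Sigma\,\Sigma^*}\Big].$$
Hence $w_j\ge w_k$ implies $e_j\le e_k$, whereas $\kappa_j/w_j=1/(1-w_j)$ increases with $w_j$. We also have $\sum_jw_je_j=1$. The association inequality with weights proportional to $w_j$ therefore gives
$$\sum_j\kappa_je_j\le\frac{\sum_j\kappa_j}{\sum_jw_j}.$$

*Step 3: reduction to Bernoulli variables.* By Lemma 6,
$$\Gamma^2\le\prod_i(1-p_i)\,\frac{\mathsf A[(x-p)/(1-p)]}{\mathsf A[(x-p)(1-p)]}.$$
The function $x-p$ is positive and decreasing. By association, the numerator is at most $\mathsf A[x-p]\,\mathsf A[(1-p)^{-1}]$, and the denominator is at least $\mathsf A[x-p]\,\mathsf A[1-p]$. Thus
$$\Gamma^2\le\frac{\prod_i(1-p_i)\sum_ip_i/(1-p_i)}{\sum_ip_i(1-p_i)}=\frac{\mathbb P(W=1)}{\operatorname{Var}W}.\qquad∎$$

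**Lemma 8 (Bernoulli sums).** *Let $W$ be a sum of $n$ independent Bernoulli variables with $\mathbb EW=x\in[4,n)$. Then*
$$\mathbb P(W=1)\le(1-x/n)^{n-2}\operatorname{Var}W.$$

**Proof.** For $k>x$, let $g_k=(1-x/k)^{k-2}$. Expanding the logarithm,
$$\log g_k=-x-\sum_{j\ge1}\Big(\frac x{j+1}-\frac2j\Big)\Big(\frac xk\Big)^j.\tag{6}$$
All coefficients in the sum are nonnegative for $x\ge4$, so $g_k$ increases in $k$.

We now use the extremal argument of Hoeffding (1956). On the compact set $\{p\in[0,1]^n:\sum_ip_i=x\}$, we must show that
$$G(p)=\mathbb E\big[\mathbb 1\{W=1\}-g_n(W-x)^2\big]$$
is nonpositive. Among the maximizers of $G$, choose one that minimizes $\sum_ip_i^2$.

The polynomial $G$ is symmetric and affine in each $p_i$. With $p_i+p_j$ and the other coordinates fixed, it is therefore affine in $p_ip_j$. Suppose $0<p_i<p_j<1$. Then $p_ip_j$ can be moved in both directions, so its coefficient vanishes. Replacing $p_i$ and $p_j$ by their average preserves $G$ and lowers $\sum_ip_i^2$, a contradiction. Hence all coordinates in $(0,1)$ are equal. Let $k$ be their number.

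If at least two coordinates equal 1, then $\mathbb P(W=1)=0$. If none equals 1, then $x<k\le n$ and $\mathbb P(W=1)/\operatorname{Var}W=g_k\le g_n$. If exactly one equals 1, then $x<k+1\le n$ and
$$\frac{\mathbb P(W=1)}{\operatorname{Var}W}=\frac{(1-(x-1)/k)^{k-1}}{x-1}=\frac{(1+1/k)^{k-1}}{x-1}\,g_{k+1}\le\frac e3\,g_n.$$
In each case $G\le0$. ∎

**Lemma 9 (Convex comparison).** *Let $(Z(t))_t$ be a finite centered Gaussian family with unit variances, and let $\mathbf Z$ consist of $n$ independent copies. Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, with mean $\bar f$ under the standard normal law. Then, for every $v\in\mathbb R$,*
$$\mathbb E\Big(\max_tf(\mathbf Z(t))-\bar f-v\Big)_+\le\mathbb E\Big(\max_tZ(t)-v\Big)_+.$$

**Proof.** By mollification, we may assume that $f$ is smooth with bounded derivatives of all positive orders. Let $h$ be standard normal in $\mathbb R^n$, and take $h$, $\mathbf Z$ and $Z$ independent. For $\lambda\in[0,1]$, put $f_\lambda(y)=\mathbb Ef(y+\sqrt{1-\lambda}\,h)$ and
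$$U_t^\lambda=f\big(\sqrt{1-\lambda}\,\mathbf Z(t)+\sqrt\lambda\,h\big)-f_\lambda(\sqrt\lambda\,h)+\sqrt\lambda\,Z(t).$$
Then $U_t^0=f(\mathbf Z(t))-\bar f$ and $U_t^1=Z(t)$.

For $k>0$, let $H(y)=k^{-1}\log(e^{kv}+\sum_te^{ky_t})$. Its first partial derivatives $H_t$ are positive and sum to less than 1. Its second partial derivatives satisfy
$$H_{st}=-kH_sH_t\le0\quad(s\ne t),\qquad\sum_sH_{st}=kH_t\Big(1-\sum_sH_s\Big)\ge0.\tag{7}$$

Let $\rho_{st}=\mathbb E[Z(s)Z(t)]$. Let $\nu_t$ and $\bar\nu$ be the gradients of $f$ and $f_\lambda$ at their arguments in $U_t^\lambda$. Differentiate $\mathbb EH(U^\lambda)$ and apply Gaussian integration by parts. The coefficient of $H_t$ is
$$-\tfrac12\Delta f+\tfrac12\Delta f-\tfrac12\Delta f_\lambda-\partial_\lambda f_\lambda,$$
which vanishes by the heat equation. What remains is
$$\frac d{d\lambda}\mathbb EH(U^\lambda)=\frac12\,\mathbb E\sum_{s,t}H_{st}\Big[\rho_{st}-\rho_{st}\langle\nu_s,\nu_t\rangle+\langle\nu_s-\bar\nu,\nu_t-\bar\nu\rangle\Big].$$
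The bracket equals
$$-(1-\rho_{st})\big(1-\langle\nu_s,\nu_t\rangle\big)+b_s+b_t,\qquad b_t=\tfrac12(1+\|\bar\nu\|^2)-\langle\bar\nu,\nu_t\rangle.$$
Since $\|\nu_t\|\le1$, we have $b_t\ge0$, and the first term is nonpositive. The first term also vanishes for $s=t$. By (7), the derivative is nonnegative, so $\mathbb EH(U^0)\le\mathbb EH(U^1)$. As $k\to\infty$, $H(y)$ converges uniformly to $\max(v,\max_ty_t)$. ∎

### A.3 Theorems

**Proof of Theorem 1.** (a) Condition on the scales. By (1), $1-x/n=(1+u^2/(n-1))^{-1}$. Lemmas 7 and 8 therefore give
$$\mathbb P\Big(\sup_IT>u\Big)\le\mathbb P\big(T(a)>u\big)+\frac L{2\pi}\Big(1+\frac{u^2}{n-1}\Big)^{-(n-2)/2}.$$

For the first term we use the theorem of Bakirov and Székely (2006); see also Ibragimov and Müller (2010, Theorem 1). It states that the t statistic of $n$ independent centered normal variables with arbitrary positive variances satisfies $\mathbb P(|T|>u)\le2F_{\mathbf t}(-u;n-1)$ whenever the right-hand side is at most 0.083.

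This condition holds for $u\ge u_{\min}$, because Student tails decrease with the degrees of freedom. For $5\le n\le10$, we have $u\ge\sqrt6$ and $2F_{\mathbf t}(-\sqrt6;4)<0.071$. For $n\ge11$, we have $u\ge2$ and $2F_{\mathbf t}(-2;10)<0.074$. Symmetry now gives $\mathbb P(T(a)>u)\le F_{\mathbf t}(-u;n-1)$.

(b) Let $\mathbf A,\mathbf B\in\mathbb R^n$ be independent standard normal vectors. The angles $\omega$ with $\mathbf A\cos\omega+\mathbf B\sin\omega\in\mathcal C$ form an open arc of length at most $\pi$.

The arc is nonempty exactly when the projection of $n^{-1/2}(1,\dots,1)$ onto the span of $\mathbf A$ and $\mathbf B$ has squared length above $x/n$. This squared length has the $\mathrm{Beta}(1,(n-2)/2)$ law, so the arc is nonempty with probability $\sqrt{g_n}=(1-x/n)^{(n-2)/2}$. By rotation invariance, its left endpoint is then uniform on the circle.

The arc meets $[0,L]$ if and only if it contains 0 or has its left endpoint in $[0,L)$. For $L\le\pi$, these two events are disjoint. Their probabilities are $F_{\mathbf t}(-u;n-1)$ and $\sqrt{g_n}\,L/(2\pi)$.

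(c) For $L=2\pi$, the proof of (b) gives probability $\sqrt{g_n}$ under equal scales. Now let $s_1=\dots=s_{n-1}=1$ and $s_n\to0$. By Fatou's lemma, the lower limit of the probability is at least $\sqrt{g_{n-1}}$. For $x<4$, the series (6) has a positive derivative in $1/k$ at zero. Hence $g_{n-1}>g_n$ for large $n$. ∎

**Proof of Theorem 2.** Condition on the scales. The event is empty if $x\ge n$, so assume $x<n$. In the coordinates of Lemma 6, define
$$f(z)=\min\Big\{\langle\nu,z\rangle:\ \|\nu\|=1,\ \nu_0\ge\Big(\sum_{j\ge1}\nu_j^2/\kappa_j\Big)^{1/2}\Big\}.$$
This function is concave and 1-Lipschitz. By the Cauchy-Schwarz inequality, it is nonnegative on $\mathcal C$.

We bound its Gaussian mean. Put $\Sigma=\sum_{j\ge1}w_jz_j^2$, and choose $\nu_j=-w_jz_j/\sqrt\Sigma$ and $\nu_0=(\sum_{j\ge1}\nu_j^2/\kappa_j)^{1/2}$. Then $\|\nu\|^2=\sum_{j\ge1}\nu_j^2/w_j=1$, so $f(0,z_1,\dots,z_{n-1})\le-\sqrt\Sigma$. Jensen's inequality in $z_0$ gives $\bar f\le-\mathbb E\sqrt\Sigma$.

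Let $w=\sum_jw_j$. Since $0<w_j<1$, for $\lambda>0$,
$$\mathbb Ee^{-\lambda\Sigma}=\prod_j(1+2\lambda w_j)^{-1/2}\le(1+2\lambda)^{-w/2}=\mathbb Ee^{-\lambda\chi^2_w}.$$
The function $\sqrt y$ is a positive mixture of the functions $1-e^{-\lambda y}$, so $\mathbb E\sqrt\Sigma\ge\mathbb E\chi_w$. Watson (1959) proves $\Gamma(y+1)/\Gamma(y+\tfrac12)\ge\sqrt{y+1/4}$ for $y\ge-1/4$, which gives $\mathbb E\chi_w\ge\sqrt{w-1/2}$. Since $w>x-1$ by Lemma 6, we conclude that $-\bar f\ge c_*$.

Thus $\sup S>c$ implies $\sup_tf(\mathbf Z(t))-\bar f\ge c_*$. Lemma 9 extends to the whole domain by monotone convergence along a countable dense set. Markov's inequality then proves the first claim. For the second, take the $v$ that attains the minimum in $\mathrm{ES}_\alpha$. ∎

**Proof of Theorem 3.** Let $\zeta$ be standard normal, with density $\varphi$. Put
$$z=\sqrt{c^2-1},\qquad\varsigma=c/z,\qquad\varrho=\varphi(z)/\Phi(-z),\qquad v=c-3\varsigma/\varrho,$$
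and $\psi(y)=(y-v)_+^3/(c-v)^3$.

We first recall the scalar bound of Eaton (1974) and Pinelis (1994). Since $\psi''$ is convex, $y\mapsto\psi(y_0+\sqrt y)+\psi(y_0-\sqrt y)$ is convex for every $y_0$. By Jensen's inequality, replacing the signs one at a time by standard normal variables can only increase the expectation of $\psi$. Also, log-concavity gives $\Phi(-y)\le\Phi(-z)e^{-\varrho(y-z)}$ for all $y$. Hence, for every vector $q$ with $\|q\|\le\varsigma$,
$$\mathbb E\psi(\langle\epsilon,q\rangle)\le\mathbb E\psi(\varsigma\zeta)\le\frac{\Phi(-z)}{(3/\varrho)^3}\int_0^\infty3y^2e^{3-\varrho y}\,dy=\frac{2e^3}9\Phi(-z).\tag{8}$$

Let $I=[a,b]$ and $R=\langle\epsilon,\gamma\rangle$. Then
$$\mathbb 1\Big\{\sup_IR\ge c\Big\}\le\sup_I\psi(R)\le\frac12\Big(\psi(R(a))+\psi(R(b))+\int_I\psi'(R)\,|R'|\,dt\Big).$$
For $y\ge0$ and real $d$,
$$(y+d)_+^3+(y-d)_+^3\ge2y^3+6yd^2\ge4\sqrt3\,y^2|d|.$$
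Where $\gamma'\ne0$, let $\tilde\gamma=\gamma'/\|\gamma'\|$, a unit vector orthogonal to $\gamma$. Taking $y=R-v$ and $d=\langle\epsilon,\tilde\gamma\rangle/z$ gives
$$\psi'(R)\,|R'|\le\frac{\sqrt3}4\,z\,\|\gamma'\|\sum_\pm\psi\big(\langle\epsilon,\gamma\pm\tilde\gamma/z\rangle\big),$$
which also holds trivially when $R<v$. Both vectors $\gamma\pm\tilde\gamma/z$ have norm $\varsigma$. By (8),
$$\mathbb P\Big(\sup_IR\ge c\Big)\le\frac{2e^3}9\Phi(-z)\Big(1+\frac{\sqrt3}4zL\Big).$$

The function $y\Phi(-y)/\varphi(y)$ increases to 1 on $(0,\infty)$, and $\varphi(z)=\sqrt e\,\varphi(c)$. Therefore
$$\Phi(-z)\le\sqrt e\,\varsigma\,\Phi(-c),\qquad z\Phi(-z)\le\sqrt e\,\varphi(c).$$
For $c\ge2$ we have $\varsigma\le2/\sqrt3$. The coefficient of $\Phi(-c)$ is thus at most $4e^{7/2}/(9\sqrt3)<8.5$. The coefficient of $Le^{-c^2/2}/(2\pi)$ is at most $e^{7/2}\sqrt{6\pi}/18<8$. ∎

**Proof of Theorem 4.** Fix $m$, and write $I=I_m$ and $\delta=\delta_m$. Let $u(L)$ be the output of Algorithm 1 with $L$ in place of $\bar L$. It is nondecreasing in $L$. Non-coverage on $I$ therefore implies
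$$\bar L<L\qquad\text{or}\qquad\sup_I|T|>u(L).\tag{9}$$

*Elliptical case.* Take $L=\int_I\tau$. By Theorem 1 and symmetry, the second event in (9) has probability at most $\alpha_m-\delta$.

For the first event, assume $L>0$. Given the scales, the $D_j/\sigma$ are positive multiples of independent copies of $Z$. Hence, for fixed $t$,
$$\frac{D_j'(t)}{D_j(t)}=\frac{\sigma'(t)}{\sigma(t)}+\tau(t)C_j,$$
with independent standard Cauchy variables $C_j$. Half the difference of two such variables is again standard Cauchy, and $\mathbb E|C_j|^\vartheta=1/\cos(\pi\vartheta/2)$ for $|\vartheta|<1$. Where $\tau(t)>0$, this gives
$$\mathbb E\big[(\hat\tau(t)/\tau(t))^{\vartheta J}\big]=\cos(\pi\vartheta/2)^{-J}.\tag{10}$$
Where $\tau(t)=0$, we have $\hat\tau(t)=0$ almost surely.

Let $\vartheta$ attain the minimum in (4). Apply Markov's inequality, and then Jensen's inequality for the probability measure $\tau(t)\,dt/L$:
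$$\mathbb P(\bar L<L)\le\Lambda^{-\vartheta J}\,\mathbb E\Big[\Big(\frac1L\int_I\hat\tau\Big)^{-\vartheta J}\Big]\le\Lambda^{-\vartheta J}\cos(\pi\vartheta/2)^{-J}=\delta.$$
This proves the coverage statement.

As $n\to\infty$, (10) shows that the first two moments of $\hat\tau(t)/\tau(t)$ tend to 1, uniformly in $t$. Hence $\int_I\hat\tau\to L$ in mean. Since $\delta^{1/J}\to1$, also $\Lambda\to1$. Finally, $u_{\min}\to2$, and $\mathcal K_n(u,L)$ converges locally uniformly to $\Phi(-u)+Le^{-u^2/2}/(2\pi)$, which is strictly decreasing in $u>0$. The limit of $u_m$ follows.

*Symmetric case.* In law, $\xi_g=\epsilon_g\xi_g^0$, where $\xi^0$ is a copy of $\xi$ and $\epsilon$ is an independent vector of uniform signs. Condition on $\xi^0$. If this vector vanishes somewhere on $I$, the band is the whole line. Otherwise, let $\gamma=\xi^0/\|\xi^0\|$, and let $L$ be its length. Then $S=\langle\epsilon,\gamma\rangle$. By Theorem 3, the second event in (9) has probability at most $\alpha_m-\delta$.

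For the first event, assume $L>0$ and $2y<n$. With $\tilde\gamma$ as in the previous proof, let $V=\langle\epsilon,\gamma\rangle^2+\langle\epsilon,\tilde\gamma\rangle^2$, so that $V\le n$. The vector $e/\|e\|$ is obtained by centering and normalizing $(\epsilon_g\gamma_g)_g$. Its squared speed is therefore
$$\|\gamma'\|^2\,\frac{1-V/n}{(1-S^2/n)^2}\ \ge\ \|\gamma'\|^2(1-V/n)^2.$$
Thus $\bar L<L$ implies $\bar V>2y$, where $\bar V=L^{-1}\int_IV\|\gamma'\|\,dt$.

For $0<\lambda<1$ and independent standard normal $\zeta_1,\zeta_2$,
$$\mathbb Ee^{\lambda V/2}=\mathbb Ee^{\sqrt\lambda\langle\epsilon,\,\zeta_1\gamma+\zeta_2\tilde\gamma\rangle}\le\mathbb Ee^{\lambda(\zeta_1^2+\zeta_2^2)/2}=\frac1{1-\lambda}.$$
By Jensen's inequality, the same bound holds for $\bar V$. Markov's inequality with $\lambda=1-1/y$ gives $\mathbb P(\bar V>2y)\le y\exp(1-y)=\delta$. ∎

**Proof of Corollary 5.** With probability at least $1-\delta$, all coefficient bands cover. On this event, $|x^{\mathsf T}(t)(\bar\beta(t)-\beta(t))|\le\Delta_x(t)$ for every curve $x$ and every $t$. Each calibration score is then at least $R_j=\sup_{I_m}|\varepsilon_j^\circ|/\hat\sigma$.

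Hence, on this event, non-coverage on $I_m$ forces $\sup_{I_m}|\varepsilon_{\mathsf{new}}|/\hat\sigma$ to exceed the $k_m$-th largest $R_j$. By exchangeability, the latter has probability at most $k_m/(N^\circ+1)\le\alpha_m-\delta$. ∎

## References

S. Arlot, G. Blanchard, and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *The Annals of Statistics*, 38:51–82, 2010.

N. K. Bakirov and G. J. Székely. Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences*, 139:6497–6505, 2006.

P. Bastian. Fair confidence bands for rough functional data. arXiv:2612.14908, 2026.

R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89:1012–1016, 1994.

M. L. Creutzinger, D. Liebl, T. Mensinger, and J. L. Sharp. Adaptive simultaneous prediction bands in concurrent functional linear regression. Manuscript, 2026.

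J. Diquigiovanni, M. Fontana, and S. Vantini. Conformal prediction bands for multivariate functional data. *Journal of Multivariate Analysis*, 189:104879, 2022.

M. L. Eaton. A probability inequality for linear combinations of bounded random variables. *The Annals of Statistics*, 2:609–614, 1974.

B. Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

W. Hoeffding. On the distribution of the number of successes in independent trials. *The Annals of Mathematical Statistics*, 27:713–721, 1956.

R. Ibragimov and U. K. Müller. t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28:453–468, 2010.

P. Li, T. J. Hastie, and K. W. Church. Nonlinear estimators and tail bounds for dimension reduction in $l_1$ using Cauchy random projections. *Journal of Machine Learning Research*, 8:2497–2532, 2007.

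D. Liebl and M. Reimherr. Fast and fair simultaneous confidence bands for functional parameters. *Journal of the Royal Statistical Society Series B*, 85:842–868, 2023.

I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *The Annals of Statistics*, 22:357–368, 1994.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *The Annals of Probability*, 22:28–76, 1994.

F. J. E. Telschow and A. Schwartzman. Simultaneous confidence bands for functional data using the Gaussian kinematic formula. *Journal of Statistical Planning and Inference*, 216:70–94, 2022.

G. N. Watson. A note on gamma functions. *Edinburgh Mathematical Notes*, 42:7–9, 1959.

K. J. Worsley. Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, F and t fields. *Advances in Applied Probability*, 26:13–42, 1994.
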